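# Boundedness and stationarity for rescaled alternating non-negative least squares: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Alternating non-negative least squares (ANLS) is a standard method for non-negative matrix factorization (NMF). Liu, Li and Zheng added a rescaling step to ANLS and proved that, when the subproblems are solved exactly, the iterates are bounded and each of their limit points is stationary. We give a short, self-contained proof of this theorem under the same assumptions. Both conclusions come from one comparison of function values: no change in a single factor of a computed iterate can do better than a later iterate. The proof needs no descent direction, line search or sufficient decrease estimate. It also shows that the rescaling may be applied to the output of ordinary exact ANLS instead of being fed back into the iteration.

**Keywords** Non-negative matrix factorization · Alternating non-negative least squares · Limit points

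## 1 Introduction

Non-negative matrix factorization (NMF) describes non-negative data as sums of a few non-negative parts. It goes back to Paatero and Tapper (1994) and Lee and Seung (1999), and is used in image processing, text mining and hyperspectral imaging (Gillis 2014).

For a non-negative matrix $A\in R^{m\times n}$ and a positive integer $r$, the problem is

$$\min_{W,H} F(W,H)\equiv \frac12\|A-WH\|_F^2,\qquad s.t.\quad W\ge 0,\ H\ge 0, \tag{1}$$

where $W\in R^{m\times r}$ and $H\in R^{r\times n}$. A pair $(W,H)$ is called stationary when

$$\begin{aligned}
&W\ge0, &&\nabla_WF(W,H)\ge0, &&\langle W,\nabla_WF(W,H)\rangle=0,\\
&H\ge0, &&\nabla_HF(W,H)\ge0, &&\langle H,\nabla_HF(W,H)\rangle=0.
\end{aligned} \tag{2}$$

Methods for (1) include multiplicative updates (Lee and Seung 2001) and alternating non-negative least squares (Lin 2007a; Kim and Park 2008). The latter repeats two steps.

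**Alternating non-negative least squares (ANLS):**

$$W^{k+1}\in\arg\min_{W\ge0}F(W,H^k),\qquad H^{k+1}\in\arg\min_{H\ge0}F(W^{k+1},H). \tag{3}$$

As Lin (2007a) noted, the two-block theorem of Grippo and Sciandrone (2000) makes every limit point of (3) stationary. It does not provide a limit point, and the level sets of $F$ are unbounded. Liu et al. (2013) therefore rescaled the factors after each iteration. They proved that the resulting sequence is bounded (their Lemma 2) and that its limit points are stationary (their Theorem 2).

The two-block theorem does not apply as stated to this sequence, because a rescaled $W$ need not solve the subproblem that produced it. The proof of Liu et al., the only one we know for their algorithm, carries the optimality conditions for $H$ through the rescaling. It then treats $W$ by contradiction, using a descent direction, an exact line search and a uniform lower bound on the decrease.

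In this paper we prove both results, with exact subproblem solutions as in Liu et al. (2013), from a single comparison inequality (Lemma 2). Substituting a zero factor in it leads to boundedness, and passing to the limit in it gives stationarity.

Two ingredients are borrowed. Passing to the limit in the inequalities that define block minimizers is a standard device; see Tseng (2001), Chen et al. (2012), Beck (2017, Chap. 14) and, for two blocks, the notes of Yu (2022). Parshakova et al. (2026, Proposition 7.2) combine descent, balancing and blockwise optimality of limit points for a different problem. Bounding non-negative rank-one terms by their sum is the idea behind Lim and Comon (2009, Theorem 6.1), and Liu et al. use a form of it too. Our contribution is the observation that the comparison inequality survives the rescaling and replaces the rest of the analysis. None of the cited results is needed in our proofs.

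Our notation is as follows. Inequalities between matrices are entrywise, and $\langle B,C\rangle=Tr(BC^T)$. We write $W_{\cdot j}$ for column $j$ of $W$ and $H_{j\cdot}$ for row $j$ of $H$. The symbol $\|\cdot\|$ stands for arbitrary fixed norms on $R^m$ and $R^n$, and $c>0$ is a constant with $\|x\|\le c\max_i|x_i|$ on both spaces. The letters $X$ and $Y$ denote matrices of the same sizes as $W$ and $H$, respectively.

Sections 2 and 3 recall the rescaling and the algorithm. Section 4 deals with the subproblems, Sect. 5 proves the theorem, and Sect. 6 concludes.

## 2 The modified strategy

Lin (2007b) modified the multiplicative updates so as to keep their iterates bounded. Following this idea, Liu et al. (2013) proposed to balance each column of $W$ against the matching row of $H$. Fix $\alpha>0$.

**Strategy I** (Liu et al. 2013)

Given $(W^k,H^k)\ge0$, put

$$\bar W^k=W^k\Lambda_1^k,\qquad \bar H^k=\Lambda_2^kH^k,$$

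where $\Lambda_1^k$ and $\Lambda_2^k$ are diagonal. If $W^k_{\cdot j}$ and $H^k_{j\cdot}$ are both non-zero, the $j$th diagonal entries are $\lambda_j$ and $1/\lambda_j$, respectively, with

$$\lambda_j=\sqrt{\alpha\|H^k_{j\cdot}\|/\|W^k_{\cdot j}\|}.$$

Otherwise both entries are $0$.

The matrices $\Lambda_1^k,\Lambda_2^k,\bar W^k,\bar H^k$ are non-negative, and two properties hold.

**Property I:** $\bar W^k\bar H^k=W^kH^k$, since each term $W^k_{\cdot j}H^k_{j\cdot}$ is unchanged.

**Property II:** $\|\bar W^k_{\cdot j}\|=\alpha\|\bar H^k_{j\cdot}\|$ for every $j$, since both sides equal $\sqrt{\alpha\|W^k_{\cdot j}\|\,\|H^k_{j\cdot}\|}$.

## 3 Algorithm

The method to be analyzed is the following.

**Algorithm 1** (Liu et al. 2013)

(s.0) Choose $(\bar W^0,\bar H^0)\ge0$ and $\alpha>0$, and put $k=0$.

(s.1) If (2) holds at $(\bar W^k,\bar H^k)$, stop.

(s.2) Choose any exact minimizers

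$$W^{k+1}\in\arg\min_{W\ge0}F(W,\bar H^k), \tag{4}$$

$$H^{k+1}\in\arg\min_{H\ge0}F(W^{k+1},H). \tag{5}$$

(s.3) Obtain $(\bar W^{k+1},\bar H^{k+1})$ from $(W^{k+1},H^{k+1})$ by Strategy I.

(s.4) Increase $k$ by one and return to (s.1).

*Remark 1* If the algorithm stops, it does so at a stationary point. From now on we consider runs that do not stop, and write $f_k=F(\bar W^k,\bar H^k)$.

## 4 Subproblems

Non-negativity enters our bounds through one elementary fact.

**Lemma 1** *If $W,H\ge0$ and $F(W,H)\le F(0,0)$, then $W_{ij}H_{js}\le2\|A\|_F$ for all $i,j,s$.*

*Proof* We have $W_{ij}H_{js}\le(WH)_{is}\le\|WH\|_F\le\|A\|_F+\|A-WH\|_F\le2\|A\|_F$. □

It follows that step (s.2) can always be carried out. Indeed, fix $W\ge0$. Rows of $H$ that match zero columns of $W$ do not affect $F$, so we set them to zero. Among such $H\ge0$, those with $F(W,H)\le F(0,0)$ form a closed set that contains $0$ and is bounded by Lemma 1. Hence $F(W,\cdot)$ attains its minimum over $H\ge0$. The subproblem in $W$ is symmetric.

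## 5 Convergence analysis

We begin with the comparison inequality.

**Lemma 2** *The iterates of Algorithm 1 satisfy, for all $l>k\ge1$ and all $X,Y\ge0$,*

$$F(\bar W^l,\bar H^l)\le\min\{F(X,\bar H^k),\ F(\bar W^k,Y)\}. \tag{6}$$

*Proof* By Property I, (5) and (4),

$$f_{k+1}=F(W^{k+1},H^{k+1})\le F(W^{k+1},\bar H^k)\le F(X,\bar H^k). \tag{7}$$

By Property I and (5), since $\Lambda_1^kY\ge0$,

$$f_k=F(W^k,H^k)\le F(W^k,\Lambda_1^kY)=F(\bar W^k,Y). \tag{8}$$

Taking $X=\bar W^k$ in (7) shows that $f_k$ is non-increasing. So $f_l\le f_{k+1}\le f_k$, and (6) follows. □

The theorem of Liu et al. (2013) is now a direct consequence.

**Theorem 1** *Let $\{\bar W^k,\bar H^k\}$ be an infinite sequence generated by Algorithm 1, with any non-negative starting point, any $\alpha>0$, any norms in Strategy I, and any choice of exact minimizers in (4) and (5). Then the sequence is bounded, and so has a limit point. Every limit point $(W^*,H^*)$ is a stationary point of (1).*

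*Proof* Take $k=1$ and $X=0$ in (6). This gives $F(\bar W^l,\bar H^l)\le F(0,0)$ for all $l\ge2$. By Property II and Lemma 1, for every $j$,

$$\frac1\alpha\|\bar W^l_{\cdot j}\|^2=\alpha\|\bar H^l_{j\cdot}\|^2=\|\bar W^l_{\cdot j}\|\,\|\bar H^l_{j\cdot}\|\le c^2\max_{i,s}\bar W^l_{ij}\bar H^l_{js}\le2c^2\|A\|_F .$$

Thus the sequence is bounded.

Let $(\bar W^{k_p},\bar H^{k_p})\to(W^*,H^*)$ with $1\le k_1<k_2<\cdots$. Clearly $W^*,H^*\ge0$. Take $k=k_p$ and $l=k_{p+1}$ in (6), and let $p\to\infty$ with $X$ and $Y$ fixed. By continuity,

$$F(W^*,H^*)\le\min\{F(X,H^*),\ F(W^*,Y)\}\qquad\text{for all }X,Y\ge0. \tag{9}$$

The conditions (2) are the first-order conditions of (9). Explicitly, let $E\ge0$ be arbitrary. Putting $X=W^*+tE$ with $t\ge0$ and differentiating at $t=0$ gives $\langle E,\nabla_WF(W^*,H^*)\rangle\ge0$, so $\nabla_WF(W^*,H^*)\ge0$. Putting $X=tW^*$ and differentiating at the interior minimizer $t=1$ gives $\langle W^*,\nabla_WF(W^*,H^*)\rangle=0$. The same choices for $Y$ give the second line of (2). □

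*Remark 2* The rescaling is handled by the equality $W^k(\Lambda_1^kY)=\bar W^kY$ in (8). It does not require $\Lambda_1^k$ to be invertible, so vanishing columns need no separate treatment. The general theory of block minimization is also avoided. We need neither the auxiliary Armijo search of Grippo and Sciandrone (2000) nor the compact level set of Tseng (2001). The intermediate matrices $W^{k+1}$ are never bounded or passed to a limit, and the proof of (9) does not use the boundedness of the sequence.

The same argument applies when the rescaled factors are not used in the next iteration.

**Corollary 1** *Let $\{W^k,H^k\}$ be generated by ordinary ANLS (3) from any $H^0\ge0$, with exact minimizers. For $k\ge1$, let $(\bar W^k,\bar H^k)$ be obtained from $(W^k,H^k)$ by Strategy I. Then $\{\bar W^k,\bar H^k\}$ is bounded and all its limit points are stationary points of (1). In particular, $\{W^kH^k\}$ is bounded, and each of its limit points equals $W^*H^*$ for some stationary point $(W^*,H^*)$.*

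*Proof* Inequality (8) is unchanged. For $k\ge1$, (7) is replaced by

$$f_{k+1}\le F(W^{k+1},H^k)\le F(X\Lambda_2^k,H^k)=F(X,\bar H^k).$$

Hence (6) holds, and the proof of Theorem 1 applies word for word. For the last claim, use Property I and pass to a further subsequence along which $(\bar W^k,\bar H^k)$ converges. □

## 6 Conclusions

For ANLS with Strategy I and exactly solved subproblems, boundedness of the iterates and stationarity of their limit points both follow from inequality (6). The same holds if Strategy I is applied only to the output of ordinary exact ANLS. Like the original theorem, these results concern limit points and do not assert that the whole sequence converges. Algorithm 1 itself is unchanged, and we refer to Liu et al. (2013) for numerical experiments.
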